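# Every Interval for the Price of One Count Sketch: $L_2$ Heavy Hitters in the Interval Query Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval query asks for the heavy items of a time range that is chosen at query time from the last $n$ updates of a stream. Ivkin et al. answered such queries with an $L_2$ guarantee in $O(\varepsilon^{-3}\log^2 n\log\delta^{-1})$ bits. For universes of size polynomial in $n$, we give an algorithm that uses
$$O\big(\varepsilon^{-2}\log n\,\log(n/\delta)\big)$$
bits, as much as a standard Count Sketch uses for a single interval. On any fixed stream, with probability $1-\delta$, it is correct for all intervals at all of $n$ consecutive moments. Polynomially small failure probability therefore costs $O(\varepsilon^{-2}\log^2 n)$ bits. The best earlier bound with that guarantee exceeded $\varepsilon^{-2}\log^3 n$, even for plain sliding windows. We also prove a matching lower bound when the universe has size at least $n^2$, $\varepsilon\le1/50$, $\delta\le1/3$, and $\varepsilon^{-1}\ln\delta^{-1}\le n^{1/2-\gamma}$ for a constant $\gamma>0$.

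**Keywords:** interval queries; sliding windows; $L_2$ heavy hitters; space lower bounds

## 1 INTRODUCTION

An operator who investigates a traffic anomaly seldom knows beforehand which time range matters. The *Interval Query* (IQ) model lets the operator name any range inside a recent window of $n$ packets after the packets have passed. Ivkin, Ben Basat, Liu, Einziger, Friedman and Braverman [12] brought $L_2$ guarantees to this model. Their main theorem finds $(\varepsilon,L_2)$-heavy hitters in $O(\varepsilon^{-3}\log^3 n\log\delta^{-1})$ bits, and a corollary lowers this to $O(\varepsilon^{-3}\log^2 n\log\delta^{-1})$.

The strongest later bound that we know of is due to Feng, Swartworth and Woodruff [10]. It concerns ranges that end at the present moment, and it uses $O(\varepsilon^{-2}\log^2 n(\log\varepsilon^{-1}+\log\log n))$ bits to answer one query with probability $2/3$.

A monitor, however, is queried continually, and a drill-down search picks each query after seeing the previous answers. One therefore wants all answers to be correct together. Independent repetition achieves this at the cost of another factor $\log n$. An early version of [5] claimed correctness at all times with a $\log^2 n$ dependence, but [10] reports that this claim was incorrect and that the algorithm needs $\log^3 n$.

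We show that the extra factor can be avoided, and we determine the dependence on $\delta$. Our contributions, for unit updates and a universe of size $N\le n^{O(1)}$, are as follows.

- **Space.** We solve the problem in $O(\varepsilon^{-2}\log n\log(n/\delta))$ bits. With probability $1-\delta$, every query at every one of $n$ consecutive moments is answered correctly (Theorem 3.10). For $\delta=1/\mathrm{poly}(n)$ this saves a factor $\varepsilon^{-1}\log n$ over [12] and a factor $\log n\,(\log\varepsilon^{-1}+\log\log n)$ over [10].
- **Time.** An update takes $O(\log(n/\delta))$ amortized time, provided that $\varepsilon^{-2}\log(n/\delta)\le n$. Outside this range the entire window fits in the space bound.
- **Optimality.** Suppose that $N\ge n^2$, $\varepsilon\le1/50$, $\delta\le1/3$ and $\varepsilon^{-1}\ln\delta^{-1}\le n^{1/2-\gamma}$. Then $\Omega(\varepsilon^{-2}\log n\log(n/\delta))$ bits are necessary, even to answer one query (Theorem 3.1). With $n^{1/4-\gamma}$ in place of $n^{1/2-\gamma}$, the same holds for plain sliding windows.

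The algorithm rests on one observation. Histogram methods keep a separate sketch for each of about $\log n$ scales, and each counter of each sketch takes $\log n$ bits. Yet a scale only has to notice when a counter has moved by a few units of that scale. For this, it suffices to remember a constant number of binary digits of the counter's old value. We keep one exact sketch, and each scale remembers only its own digits. The memories of all scales together are then no larger than the sketch, up to a constant factor. This leaves room for enough rows to take a union bound over all intervals.

**Paper Roadmap.** Section 2 fixes the model and reviews earlier work. Section 3 proves the lower bound and then develops the algorithm. Section 4 discusses limitations and open questions.

## 2 BACKGROUND

### 2.1 Computation Models

The input is a stream $s_1,s_2,\dots$ of items from $[N]$, possibly infinite, and fixed independently of the algorithm's coins. For $a\le b$, the interval $(a,b)$ consists of the updates $s(a,b)=(s_{a+1},\dots,s_b)$. Its frequency vector is $f(a,b)$, and $L(a,b)=\|f(a,b)\|_2$.

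Frequencies are nonnegative, so $L$ is monotone under inclusion of intervals. For $a\le b\le c$ we also have
$$L(a,b)^2+L(b,c)^2\le L(a,c)^2,\qquad L(a,c)\le L(a,b)+L(b,c),\qquad \sqrt{b-a}\le L(a,b)\le b-a. \tag{1}$$

In the **IQ model**, a query at time $t$ names an interval $(t_1,t_2)$ with $\max(0,t-n)\le t_1<t_2\le t$. The endpoints are given as offsets from $t$. In the **Sliding Window (SW) model**, the only query is the whole window.

Running times refer to a word RAM with $\Theta(\log n)$-bit words. As usual, a 4-wise independent hash function into a power-of-two range of size $n^{O(1)}$ takes $O(1)$ words and $O(1)$ time [9]. We write $\log$ for $\log_2$.

### 2.2 $L_2$ Heavy Hitters

We use the problem statement of [12].

**Definition 2.1 ($(\varepsilon,L_2)$-heavy hitters in IQ).** A correct answer to the query $(t_1,t_2)$ at time $t$ is a set $T\subseteq[N]$ such that

- $i\in T$ whenever $f_i(t_1,t_2)\ge\varepsilon L(t_1,t)$, and
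- $i\notin T$ whenever $f_i(t_1,t_2)\le\frac\varepsilon2L(t_1,t)$.

The thresholds refer to the suffix $(t_1,t)$. It is shown in [12, Theorem 3.1] that estimating $L(t_1,t_2)$ itself with small relative error takes linear space. Interval queries with $L_1$ guarantees are studied in [3].

### 2.3 Earlier Frameworks

**Algorithms.** Exponential Histograms [8] and Smooth Histograms [6] underlie the $L_2$ algorithms of [5, 10, 12]. Our algorithm reuses several known ideas:

- Count Sketch [7], and the bucketed form [17] of the AMS norm estimator [1];
- levels that each retain a bounded number of recent blocks, as in [2, 11];
- detecting a candidate with a sketch and counting it separately from then on [5, 12];
- storing the time of every $u$-th arrival of a tracked item [14].

Persistent sketches [18] store approximate histories of counters, and [10] rounds sketch entries to save space in moment estimation. The ingredient we add is the digit snapshot of Section 3.2. It allows every detection and every block boundary to be correct with high probability within the space of one sketch.

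**Lower bounds.** An $\Omega(\varepsilon^{-2}\log^2 n)$ bound for sliding windows appears in [5]. Kamath, Price and Woodruff [13] prove $\Omega(\min\{\varepsilon^{-2}\log\delta^{-1},\sqrt n/\varepsilon\})$ for insertion-only streams, by planting an item in a constant fraction of the players' inputs. Braverman and Zamir [4] introduced a direct sum over time scales for $F_2$ estimation.

Swartworth, Woodruff and Zhou [16] combined the last two ideas. They showed that $(1\pm\varepsilon)$-estimation of $F_2$ needs $\Omega(\varepsilon^{-2}\log\delta^{-1}\log(\varepsilon\sqrt n/\log\delta^{-1}))$ bits. A heavy hitter algorithm does not supply such an estimate, so their theorem does not apply here. We follow their strategy and give a direct proof for heavy hitters.

## 3 INTERVAL ALGORITHMS

We first establish how much space is necessary. We then introduce digit snapshots, build the algorithm from them, and bound its space and time.

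### 3.1 Lower bound

**Theorem 3.1.** *Fix $\gamma>0$ and let $n$ be sufficiently large. Suppose that $N\ge n^2$, $\varepsilon\le1/50$, $\delta\le1/3$ and $\varepsilon^{-1}\ln\delta^{-1}\le n^{1/2-\gamma}$. An algorithm that answers each single query of Definition 2.1 correctly with probability at least $1-\delta$ uses*
$$\Omega_\gamma\big(\varepsilon^{-2}\log n\,\log(n/\delta)\big)$$
*bits. If $\varepsilon^{-1}\ln\delta^{-1}\le n^{1/4-\gamma}$, the same bound holds in the SW model.*

We prove the bound for a weaker task. A *$(\varphi,\delta)$-detector* reads at most $m$ items from $[U]$. Given $w\le t$ at time $t$, it outputs a set. With probability at least $1-\delta$, this set contains every $i$ with $f_i(t-w,t)\ge\varphi L(t-w,t)$ and no $i$ with $f_i(t-w,t)=0$.

The detector's state $M_t$ takes at most $2^S$ values. Its transitions and outputs may also depend on $t$ and on a random string $\omega$, which is not charged to $S$. Throughout this subsection, $m$ is even, $U\ge2m^2$ and $\varphi\le1/16$.

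Feed the detector independent uniform items. For a power of two $\ell$ with $2\le\ell\le t$, define, in nats,
$$I_\ell(t)=I\big(s(t-\ell,\,t-\ell/2)\,;\,M_t\ \big|\ s(0,t-\ell),\ \omega\big).$$
As $\ell$ decreases, these intervals follow one another, and each term conditions on the entire past of its interval. The chain rule therefore gives
$$\sum_\ell I_\ell(t)\le H(M_t)\le S\ln2. \tag{2}$$
The next lemma shows that every scale $\ell$ contributes to this sum.

**Lemma 3.2.** *Let $\delta\le e^{-5}$, let $\ell\ge\ln(1/\delta)/(32\varphi^2)$ be a power of two, and put $p=\lceil256\varphi^2\ell\rceil$. Let $z_i=z_0+i\ell$, with $z_0\ge0$ and $z_p\le m$. Then*
$$\frac1p\sum_{i=1}^pI_\ell(z_i)\ \ge\ \frac{\ln(1/\delta)}{1024\,\varphi^2}.$$

*Proof.* The hypotheses give $40\le 8\ln(1/\delta)\le p\le512\varphi^2\ell$ and $p\le\ell$. Put $w=p\ell$, and draw $y\in[U]$ uniformly and independently of everything else. We compare two experiments.

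- In the first, the stream is uniform.
- In the second, we start from a uniform stream and treat the segments $(z_{i-1},z_i)$ independently. With probability $1/2$, a uniformly chosen position in the first half of the segment is overwritten by $y$.

Let $P$ and $Q$ be the laws of $(\omega,y,M_{z_0},\dots,M_{z_p})$ in the two experiments. We bound the Kullback–Leibler divergence $D(P\|Q)$ from both sides.

*The divergence is large.* Let $A$ be the event that $y$ is missing from the answer for the suffix of length $w$ at time $z_p$. In the first experiment, $y$ occurs in this suffix with probability at most $w/U\le1/80$. Hence $P(A)\ge1/2$.

In the second experiment, let $G$ be the number of overwritten positions. By Hoeffding's inequality, $G\ge p/4$ except with probability $e^{-p/8}\le\delta$.

Consider the suffix before overwriting, and call a position a *repeat* if its item occurs earlier in the suffix. Given the past, a position is a repeat with probability at most $w/U$. So there are at least $d=\lceil\sqrt w\rceil$ repeats with probability at most $(w^2/U)^d\le2^{-d}$. This is at most $\delta$, since $d\ge p$.

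If there are fewer repeats, the suffix has norm at most $2\sqrt w$, because first occurrences and repeats each contribute at most $\sqrt w$. After overwriting, its norm is at most $2\sqrt w+G$. Since $p^2\ge256\varphi^2w$, the inequality $G\ge p/4$ implies $G\ge4\varphi\sqrt w$. It follows that
$$f_y\ge G\ge\varphi(2\sqrt w+G),$$
so a correct answer contains $y$. Thus $Q(A)\le3\delta$. By data processing and $\delta\le e^{-5}$,
$$D(P\|Q)\ge P(A)\ln\frac1{Q(A)}-\ln2\ge\frac12\ln\frac1{3\delta}-\ln2\ge\frac14\ln\frac1\delta. \tag{3}$$

*The divergence is bounded by information.* For distributions $\nu\ll\mu$,
$$D\Big(\mu\,\Big\|\,\frac{\mu+\nu}2\Big)\le\frac14D(\nu\|\mu). \tag{4}$$
To see this, let $r=d\nu/d\mu$. The two divergences are the $\mu$-expectations of $g(r)=\frac{r-1}2-\ln\frac{1+r}2$ and $h(r)=r\ln r-r+1$. Both functions vanish at $1$ together with their first derivatives. Moreover $g''=(1+r)^{-2}\le1/(4r)=h''/4$, so $g\le h/4$.

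Given $(\omega,M_{z_{i-1}})$, let $\mu_i$ be the law of $M_{z_i}$ when segment $i$ is uniform. Let $\nu_i^{x,y}$ be its law when, in addition, position $x$ is set to $y$. Let $\nu_i^y$ be the average of $\nu_i^{x,y}$ over the $\ell/2$ positions $x$ in the first half of the segment.

Given $(\omega,y)$, the states form a Markov chain in both experiments. Its transition laws are $\mu_i$ under $P$ and $(\mu_i+\nu_i^y)/2$ under $Q$. The law of $(\omega,y,M_{z_0})$ is the same in both. The chain rule for divergence, (4), and convexity give
$$D(P\|Q)\le\frac14\sum_i\mathbb E_P\,D(\nu_i^y\|\mu_i)\le\frac1{2\ell}\sum_i\sum_x\mathbb E_P\,D(\nu_i^{x,y}\|\mu_i).$$

Under $P$, the item $y$ is uniform and independent of $(\omega,M_{z_{i-1}})$. So the last expectation equals $I(s_x;M_{z_i}\mid M_{z_{i-1}},\omega)$. The items $s_x$ are independent under this conditioning, and hence
$$\sum_x I(s_x;M_{z_i}\mid M_{z_{i-1}},\omega)\le I\big(s(z_{i-1},z_i-\ell/2);M_{z_i}\mid M_{z_{i-1}},\omega\big)=I_\ell(z_i).$$
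The equality holds because $M_{z_{i-1}}$ is a function of $\omega$ and $s(0,z_{i-1})$, and that prefix affects the future only through $M_{z_{i-1}}$.

Combining this with (3) gives $\sum_iI_\ell(z_i)\ge\frac\ell2\ln(1/\delta)$. Dividing by $p\le512\varphi^2\ell$ finishes the proof. □

**Lemma 3.3.** *If $\delta\le e^{-5}$, then*
$$S\ \ge\ 2^{-11}\varphi^{-2}\log(1/\delta)\,\Big\lfloor\log\frac{\varphi\sqrt m}{\ln(1/\delta)}\Big\rfloor .$$

*Proof.* Consider the powers of two $\ell$ with
$$\frac{\ln(1/\delta)}{32\varphi^2}\le\ell\le\frac{\sqrt m}{32\varphi}.$$
Their number is at least the floor in the statement. For each of them, $p\ell\le512\varphi^2\ell^2\le m/2$.

So at least half of the times $m/2+1,\dots,m$ can be covered by disjoint runs of $p\ell$ consecutive times from that range. Each run splits into $\ell$ progressions $z_1,\dots,z_p$ of step $\ell$, and Lemma 3.2 applies to each progression. Hence the average of $I_\ell(t)$ over $m/2<t\le m$ is at least $\ln(1/\delta)/(2048\varphi^2)$. Now sum over $\ell$ and apply (2). □

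The part of the bound that does not involve $\delta$ uses the geometric construction of [5]. We include the argument to cover our parameter range.

**Lemma 3.4.** *Let $\delta\le1/3$ and $\kappa=\lfloor1/(2\varphi^2)\rfloor\le m$, and put $\Gamma=\lfloor\log(m/\kappa)\rfloor$. Then $S\ge\Gamma\,(\frac23\kappa\log m-1)$.*

*Proof.* Choose $\kappa\Gamma\le m$ disjoint subsets of $[U]$, each of size $m$. Draw one uniform item from each, and divide these items into $\Gamma$ groups of size $\kappa$. For $g=\Gamma-1,\dots,0$ in this order, insert every item of group $g$ exactly $2^g$ times. The stream has length at most $m$.

The suffix that starts with group $g$ has squared norm at most $\frac43\kappa4^g\le4^g/\varphi^2$. A correct answer for this suffix therefore contains all of group $g$ and no other item from that group's subsets.

By Fano's inequality, the final state carries at least $\frac23\kappa\log m-1$ bits of information about each group, given $\omega$. The groups are independent, so these amounts add. □

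*Proof of Theorem 3.1.* An IQ algorithm is a detector with $\varphi=\varepsilon$, $U=N$, and $m$ the largest even integer not exceeding $n/2$.

An SW algorithm yields a detector as follows. Let $\rho=\lfloor\sqrt n\rfloor$, let $m$ be the largest even integer not exceeding $\rho$, and let $U=N-n$. Feed each item $\rho$ times. To query the suffix of length $w$, append $n-\rho w$ distinct reserved items, query the window, and delete the reserved items from the answer.

If the suffix has norm $L\ge1$, the window has norm at most $\sqrt{\rho^2L^2+n}\le3\rho L$. So this is a detector with $\varphi=3\varepsilon$.

In both cases $U\ge2m^2$, $\varphi\le1/16$, $\log m=\Theta(\log n)$, and $\varphi\sqrt m/\ln(1/\delta)=\Omega(n^\gamma)$. Lemma 3.4 gives $S=\Omega_\gamma(\varepsilon^{-2}\log^2n)$, which suffices when $\delta>e^{-5}$. When $\delta\le e^{-5}$, Lemma 3.3 also gives $S=\Omega_\gamma(\varepsilon^{-2}\log n\log\delta^{-1})$. □

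### 3.2 Digit snapshots

We describe one *instance* of the algorithm, which handles $2n$ updates and measures time from its own start. Section 3.4 combines instances to handle an infinite stream.

Let $\eta$ be the largest power of two not exceeding $2^{-16}\varepsilon$. Let $R=\Theta(\log(nN/\delta))$ be odd. The instance maintains two linear sketches, each with $R$ independent rows.

- The *frequency table* $X$ has $64/\eta^2$ cells per row.
- The *norm table* $Y$ has $2^{18}$ cells per row.

Every row has its own 4-wise independent bucket and sign functions. An arriving item adds its sign to its bucket. Write $\sigma_r(i)$ for the sign of $i$ in row $r$ of $X$, and $X_{r,i}(t)$ for the value of its bucket at time $t$. Write $Y_r(t)$ for row $r$ of $Y$ at time $t$.

**Lemma 3.5.** *With probability at least $1-\delta/2$, the following event $\mathcal E$ holds. For all $0\le a<b\le2n$ and all $i\in[N]$, each of the inequalities*
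$$\big|\,\|Y_r(b)-Y_r(a)\|_2-L(a,b)\big|\le0.01\,L(a,b), \tag{5}$$
$$\big|\sigma_r(i)\big(X_{r,i}(b)-X_{r,i}(a)\big)-f_i(a,b)\big|\le\tfrac\eta2L(a,b) \tag{6}$$
*holds for more than half of the rows $r$.*

*Proof.* Fix $a,b,i,r$ and put $L=L(a,b)$. We use the standard moment computations [1, 7, 17]. The variable $\|Y_r(b)-Y_r(a)\|_2^2$ has mean $L^2$ and variance at most $2L^4/2^{18}$. The estimator in (6) has mean $f_i(a,b)$ and variance at most $\eta^2L^2/64$.

By Chebyshev's inequality, each of (5) and (6) fails with probability at most $0.1$. By Hoeffding's inequality, it fails in half of the rows or more with probability at most $e^{-0.32R}$. A union bound over at most $4n^2(N+1)$ cases completes the proof. □

The event $\mathcal E$ covers every interval. We may therefore apply it to intervals that the algorithm chooses by looking at the tables. The rest of the correctness proof is deterministic.

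For a power of two $u\ge1$, the *$u$-digit* of an integer $x$ is $\lfloor x/u\rfloor\bmod2^{33}$. It consists of 33 consecutive bits of the two's complement form of $x$. Let $\Delta_u(x,y)$ be the integer in $[-2^{32},2^{32})$ that is congruent modulo $2^{33}$ to the $u$-digit of $x$ minus the $u$-digit of $y$. For vectors, $\Delta_u$ acts on each coordinate.

**Lemma 3.6.** *If $|x-y|\le(2^{32}-1)u$, then $|u\,\Delta_u(x,y)-(x-y)|<u$.*

*Proof.* The integer $z=\lfloor x/u\rfloor-\lfloor y/u\rfloor$ satisfies $|z-(x-y)/u|<1$. Hence $|z|<2^{32}$, and so $z=\Delta_u(x,y)$. □

Put $K=2^{14}$ and $J=\lceil\log 2n\rceil$. For each *level* $j=0,\dots,J$, define
$$u_j=2^j,\qquad\lambda_j=u_j/\eta,\qquad v_j=2^{-16}\lambda_j .$$
All three are powers of two and at least $1$. Level $j$ uses the readings
$$\Lambda_j(a,t)=\operatorname*{median}_r\ v_j\,\big\|\Delta_{v_j}(Y_r(t),Y_r(a))\big\|_2,$$
$$\Phi_j(i,a,t)=\operatorname*{median}_r\ u_j\,\sigma_r(i)\,\Delta_{u_j}(X_{r,i}(t),X_{r,i}(a)).$$
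To compute them at time $t$, it suffices to have kept one digit of each cell from time $a$. We call these digits a *snapshot*.

**Lemma 3.7.** *Assume $\mathcal E$, and let $a<t$.*

1. *If $L(a,t)\le2(K+1)\lambda_j$, then $|\Lambda_j(a,t)-L(a,t)|\le0.01\,(L(a,t)+\lambda_j)$.*
2. *If $L(a,t)\le2\lambda_j$ and $f_i(a,t)\le6u_j$, then $|\Phi_j(i,a,t)-f_i(a,t)|<2u_j$.*

*Proof.* In a row that satisfies (5), every cell changes by at most $2.02(K+1)2^{16}v_j<(2^{32}-1)v_j$. By Lemma 3.6, using digits perturbs the difference vector by at most $2^9v_j<0.01\lambda_j$ in norm.

In a row that satisfies (6), the signed change of the bucket of $i$ is within $\eta\lambda_j=u_j$ of $f_i(a,t)$. Its absolute value is thus at most $7u_j$. By Lemma 3.6, using digits adds an error smaller than $u_j$.

In each case, the claimed bound holds for a majority of the rows, and hence for the median. □

Part 2 says nothing about large frequencies, for which the digits may wrap around. This causes no harm, because the algorithm starts counting an item exactly before that can happen.

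### 3.3 Snapshot based algorithm

Each level divides the stream into consecutive *blocks*. The last block is *open* and starts at time $a_j$, which is initially $0$. The earlier blocks are *closed*. The level retains the open block and the latest $K$ closed blocks, and their starting times are its *retained boundaries*. Level $j$ stores:

- a snapshot of $Y$, with unit $v_j$, at each retained boundary;
- a snapshot of $X$, with unit $u_j$, at time $a_j$;
- for each retained block, a *log* of at most $2/\eta^2$ pairs (item, time);
- a counter for each item that appears in the log of the open block.

If a log is full, further entries for it are ignored and create no counters. We will see that this never happens under $\mathcal E$. The instance also keeps a buffer of its last $W=2^{10}\lambda_0^2$ updates.

**Algorithm 1.** $L_2$ heavy hitters with digit snapshots

```
 1: function Update(i)                                   // i = s_t
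 2:     add i to X, to Y and to the buffer
 3:     for each level j do
 4:         if i has a counter at level j then
 5:             increment it; if it equals u_j, reset it to 0 and log (i,t)
 6:         else if Φ_j(i,a_j,t) ≥ 4u_j then
 7:             create a counter for i with value 0, and log (i,t)
 8:         if Λ_j(a_j,t) ≥ λ_j then
 9:             close the block and delete the counters of level j
10:             set a_j = t and take snapshots of X and Y
11:             if there are K+1 closed blocks, discard the oldest

12: function Query(t1,t2)
13:     if t − t1 ≤ W then answer exactly from the buffer and return
14:     j = smallest level with a retained boundary ≤ t1  // if none, return ∅
15:     a = latest retained boundary of level j that is ≤ t1
16:     L̂ = Λ_j(a,t)
17:     f̂_i = u_j · #{entries (i,τ) in the logs of level j : t1 < τ ≤ t2}
18:     report every logged item i with f̂_i ≥ (3/4)·ε·L̂
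```

The following lemma describes the blocks and their logs.

**Lemma 3.8.** *Assume $\mathcal E$. At every level $j$ the following hold.*

1. *Every block has norm at most $2\lambda_j$, and every closed block has norm at least $\lambda_j/2$.*
2. *No log entry is ever ignored.*
3. *Let $(a,b)$ be a prefix of a block, and let $e_i$ be the number of entries for item $i$ with times in $(a,b)$. Then $0\le f_i(a,b)-u_je_i<6u_j$.*

*Proof.* We drop the subscript $j$.

For part 1, we show by induction that the open block has norm at most $1.03\lambda$ at the end of every update. The next arrival raises its norm to some $L\le1.03\lambda+1\le2\lambda$, so Lemma 3.7(1) applies in line 8. If the block stays open, then $0.99L-0.01\lambda<\lambda$, which gives $L\le1.03\lambda$. If it closes, then $1.01L+0.01\lambda\ge\lambda$, which gives $L\ge\lambda/2$. The new open block is then empty.

For parts 2 and 3, first suppose that logs have unlimited capacity. By part 1, Lemma 3.7(2) applies to the first $6u$ arrivals of $i$ in a block. The test in line 6 therefore fails at each of the first $2u$ arrivals. It succeeds at arrival number $6u$ if it has not succeeded earlier. So the counter of $i$, if there is one, is created at an arrival number $c$ with $2u<c\le6u$.

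Write $f=f_i(a,b)$. If the counter has not been created by time $b$, then $e_i=0$ and $f<6u$. Otherwise $e_i=1+\lfloor(f-c)/u\rfloor$, so $f-c<ue_i\le f$. This proves part 3.

Only items with frequency $f_i>2u$ in the block have entries. The total number of entries is thus at most
$$\sum_{i:\,f_i>2u}\frac{f_i}u\le\sum_i\frac{f_i^2}{2u^2}\le\frac{2\lambda^2}{u^2}=\frac2{\eta^2}.$$
The capacity limit therefore does not change the run, which proves part 2. □

We can now analyze a query.

**Lemma 3.9.** *Assume $\mathcal E$. For every query $(t_1,t_2)$ at every time $t\le2n$, with $L=L(t_1,t)$,*
$$|\hat L-L|\le L/10\qquad\text{and}\qquad|\hat f_i-f_i(t_1,t_2)|\le\varepsilon L/8\quad\text{for all }i\in[N].$$
*The reported set satisfies Definition 2.1.*

*Proof.* Answers from the buffer are exact, so suppose that $t-t_1>W$. Level $J$ never closes a block, because $\lambda_J/2>2n$. It therefore retains the boundary $0$, and the level $j$ in line 14 exists.

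We claim that
$$\lambda_j\le L/32. \tag{7}$$
If $j=0$, then (1) gives $L>\sqrt W=32\lambda_0$. If $j\ge1$, all retained boundaries of level $j-1$ exceed $t_1$. That level has then discarded a block, so it holds $K$ closed blocks, all inside $(t_1,t)$. By (1) and Lemma 3.8(1), $L\ge\sqrt K\lambda_{j-1}/2=32\lambda_j$. This proves (7).

*Norm.* The interval $(a,t_1)$ lies within one block, so
$$L\le L(a,t)\le L+2\lambda_j\le17L/16.$$
The interval $(a,t)$ consists of at most $K+1$ blocks, so Lemma 3.7(1) applies to it. Together with (7), this gives $0.98L\le\hat L\le1.08L$.

*Frequencies.* The query interval meets at most $K+1$ blocks, all of them retained. Its intersection with each block is the difference of two prefixes of that block. By Lemma 3.8(3), each block contributes an error smaller than $6u_j$. By (7), the total error is at most
$$6(K+1)\eta\lambda_j\le6(K+1)\,2^{-16}\varepsilon L/32<\varepsilon L/8.$$

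*Reported set.* The threshold in line 18 lies between $0.675\,\varepsilon L$ and $0.825\,\varepsilon L$. An item with $f_i(t_1,t_2)\ge\varepsilon L$ has $\hat f_i\ge0.875\,\varepsilon L$, so it is logged and reported. An item with $f_i(t_1,t_2)\le\varepsilon L/2$ has $\hat f_i\le0.625\,\varepsilon L$, so it is not reported. □

### 3.4 Space and time

We use one external data structure. Pătraşcu and Thorup [15] maintain a set of $k$ word-sized integers in $O(k)$ words, with insertion, deletion, rank and select in $O(1+\log k/\log w)$ time, where $w$ is the word size. For $k=O(w)$, this is constant time.

**Theorem 3.10 (main).** *Let $0<\varepsilon<1$, $0<\delta\le1/2$ and $N\le n^{O(1)}$. The $(\varepsilon,L_2)$-heavy hitters problem in the IQ model can be solved with*
$$O\big(\varepsilon^{-2}\log n\,\log(n/\delta)\big)$$
*bits in the worst case, including the stored random bits. For every stream and every $n$ consecutive moments, with probability at least $1-\delta$, all queries at all of these moments satisfy the conclusions of Lemma 3.9.*

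*If $\varepsilon^{-2}\log(n/\delta)\le n$, an update takes $O(\log(n/\delta))$ amortized time, and a query takes $O(\varepsilon^{-2}\log(2/\varepsilon)+\log(n/\delta))$ time.*

*Proof.* If $\varepsilon^{-2}\log(n/\delta)>n$, store the window. Otherwise, start a fresh instance at each time $cn$, for $c=0,1,\dots$, and keep it for $2n$ updates.

Instance $c$ answers the queries at times $(c+1)n<t\le(c+2)n$, and instance $0$ also answers those at times $t\le n$. The answering instance has seen the entire window. Any $n$ consecutive moments involve at most two answering instances. Correctness now follows from Lemmas 3.5 and 3.9.

*Space.* At most two instances are alive at once. We have $R=O(\log(n/\delta))$ and $J=O(\log n)$. One instance stores the following.

| Component | Bits |
|---|---|
| Exact tables $X$ and $Y$ | $O(\varepsilon^{-2}R\log n)$ |
| Snapshots, $O(1)$ bits per cell per level | $O(\varepsilon^{-2}RJ)$ |
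| Logs, counters and boundaries | $O(\varepsilon^{-2}J\log n)$ |
| Hash functions and buffer | $O((R+\varepsilon^{-2})\log n)$ |

The total is $O(\varepsilon^{-2}R\log n)$. Since the logs have bounded capacity, this holds even when $\mathcal E$ fails. The auxiliary structures below fit within the same bound.

*Testing all levels at once.* Store the digits of a cell as 33 bit vectors of length $J+1$. Position $j$ of the $b$-th vector holds bit $b$ of the digit for level $j$. Each vector occupies $O(1)$ words. The corresponding vectors for the cell's current value are shifts of that value, because the units double from one level to the next.

Within one row, the tests in lines 6 and 8 read $\sigma_r(i)\Delta_{u_j}\ge4$ and $\|\Delta_{v_j}\|_2^2\ge2^{32}$. Each is a Boolean function of $O(1)$ bits, and the function is the same for all levels. So $O(1)$ bitwise operations evaluate it at all levels together.

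A median reaches a threshold exactly when a majority of the rows do. Majority has a circuit of $O(R)$ gates built from full adders, and we evaluate this circuit bitwise. All tests of an update thus take $O(R)$ time.

*Taking snapshots.* Store the $K+1$ snapshots of $Y$ in order of age. All levels that close a block advance their snapshots together, with $O(R)$ masked copies.

Snapshots of $X$ are taken lazily. Each cell records the time $\tau$ of its last change, initially $0$. We keep the invariant that the stored digit for level $j$ is correct whenever $a_j<\tau$. If $a_j\ge\tau$, the cell has not changed since time $a_j$, so the correct digit is that of its current value.

Just before changing a cell at time $t$, we copy its current digits for all levels in $\{j:a_j\ge\tau\}$, and we set $\tau=t$. This preserves the invariant, as does closing a block. Line 6 reads only cells that have just been changed, so it sees correct digits.

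To obtain the mask of $\{j:a_j\ge\tau\}$, keep the keys $(J+1)a_j+j$ in the structure of [15]. After each update, tabulate the masks of all suffixes of the sorted key list in $O(J)$ time. The required mask is then found with one rank query for $(J+1)\tau$.

*Counters and logs.* Keep the items that have counters in a balanced search tree. Each item holds a doubly linked list of its counters, and each level also lists its own counters. An update performs one search and at most one insertion in the tree, followed by $O(1)$ work per level. Deletions of counters and tree nodes are charged to their creation. This costs $O(\log n)$ amortized time.

Initializing an instance takes $O(\varepsilon^{-2}R)=O(n)$ time, once every $n$ updates. The amortized update time is therefore $O(R)$.

*Queries.* Finding the level takes $O(J)$ time, and computing $\hat L$ takes $O(R)$ time. Sorting the $O(\varepsilon^{-2})$ log or buffer entries by item yields all nonzero estimates. □

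For a stream of length $n^{O(1)}$, replacing $\delta$ by $\delta/n^{O(1)}$ makes the guarantee hold throughout the stream, with the same asymptotic bounds. The guarantee covers all queries at once, so queries may depend on earlier answers.

Table 1 compares the space bounds. Theorems 3.1 and 3.10 together show that the space complexity is $\Theta(\varepsilon^{-2}\log n\log(n/\delta))$ whenever the hypotheses of both hold.

**Table 1.** Space bounds in bits for $L_2$ heavy hitters.

| Source | Queries | Space |
|---|---|---|
| [12], Theorem 3.7 | intervals | $O(\varepsilon^{-3}\log^3n\log\delta^{-1})$ |
| [12], Corollary 3.8 | intervals | $O(\varepsilon^{-3}\log^2n\log\delta^{-1})$ |
| [10], with repetition | one suffix | $O(\varepsilon^{-2}\log^2n(\log\varepsilon^{-1}+\log\log n)\log\delta^{-1})$ |
| **Theorem 3.10** | all intervals, at $n$ consecutive moments | $O(\varepsilon^{-2}\log n\,(\log n+\log\delta^{-1}))$ |
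| **Theorem 3.1**, in its parameter range | one suffix | $\Omega(\varepsilon^{-2}\log n\,(\log n+\log\delta^{-1}))$ |

## 4 DISCUSSION

In the range of Theorem 3.1, constant confidence for one query costs asymptotically as much as polynomially high confidence for all queries. Beyond that point, each halving of the failure probability costs $\Theta(\varepsilon^{-2}\log n)$ bits on average. The lower bound holds even for algorithms that only have to separate heavy items from absent ones. It therefore does not come from estimating the norm in the threshold.

Our results are theoretical. We chose the constants to keep the proofs simple, they are large, and we report no experiments. The analysis assumes unit updates and a stream that does not react to the algorithm's answers.

Two questions remain open here. The first is the exact space complexity when $\varepsilon^{-1}\log\delta^{-1}$ approaches $\sqrt n$, where our two bounds separate. The second is whether digit snapshots give similar savings for the other interval statistics considered in [12], such as entropy.

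## REFERENCES

[1] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

[2] A. Arasu, G. S. Manku. Approximate counts and quantiles over sliding windows. *PODS*, 2004.

[3] R. Ben Basat, R. Friedman, R. Shahout. Heavy hitters over interval queries. arXiv:1804.10740.

[4] M. Braverman, O. Zamir. Optimality of frequency moment estimation. *STOC*, 2025.

[5] V. Braverman, E. Grigorescu, H. Lang, D. P. Woodruff, S. Zhou. Nearly optimal distinct elements and heavy hitters on sliding windows. *APPROX/RANDOM*, 2018. arXiv:1805.00212.

[6] V. Braverman, R. Ostrovsky. Smooth histograms for sliding windows. *FOCS*, 2007.

[7] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[8] M. Datar, A. Gionis, P. Indyk, R. Motwani. Maintaining stream statistics over sliding windows. *SIAM J. Comput.*, 2002.

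[9] M. Dietzfelbinger. Universal hashing and $k$-wise independent random variables via integer arithmetic without primes. *STACS*, 1996.

[10] S. Feng, W. Swartworth, D. P. Woodruff. Tight bounds for heavy-hitters and moment estimation in the sliding window model. arXiv:2504.21175, 2025.

[11] P. B. Gibbons, S. Tirthapura. Distributed streams algorithms for sliding windows. *SPAA*, 2002.

[12] N. Ivkin, R. Ben Basat, Z. Liu, G. Einziger, R. Friedman, V. Braverman. I know what you did last summer: Network monitoring using interval queries. *Proc. ACM Meas. Anal. Comput. Syst.* 3(3), Article 61, 2019.

[13] A. Kamath, E. Price, D. P. Woodruff. A simple proof of a new set disjointness with applications to data streams. *CCC*, 2021. arXiv:2105.11338.

[14] L. K. Lee, H. F. Ting. A simpler and more efficient deterministic scheme for finding frequent items over sliding windows. *PODS*, 2006.

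[15] M. Pătraşcu, M. Thorup. Dynamic integer sets with optimal rank, select, and predecessor search. *FOCS*, 2014. arXiv:1408.3045.

[16] W. Swartworth, D. P. Woodruff, S. Zhou. High probability streaming lower bounds for $F_2$ estimation. arXiv:2609.17286, 2026.

[17] M. Thorup, Y. Zhang. Tabulation-based 5-independent hashing with applications to linear probing and second moment estimation. *SIAM J. Comput.*, 2012.

[18] Z. Wei, G. Luo, K. Yi, X. Du, J.-R. Wen. Persistent data sketching. *SIGMOD*, 2015.
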